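# Network Design with Orientation Constraints: Integrality without Laminar Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit directed network design with *orientation constraints*, which bound the total use of two oppositely directed arcs. Khanna, Naor and Shepherd proved that the natural linear relaxation has integral extreme points when the requirement function is positively intersecting supermodular, the constrained pairs are disjoint, and all requirements and bounds are nonnegative integers. We give a short, self-contained proof of their theorem in full generality. Earlier proofs reduce the cut constraints to a laminar family, and then use either a counting argument or total unimodularity and duality. We show that the reduction is unnecessary. For any family of sets closed under intersection, cut values are sums of net outflows in one auxiliary digraph. A non-integral solution can therefore be perturbed along a cycle of that digraph.

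## 1 Introduction

We consider network design problems in which some links can serve either direction, but not both at once. A concrete case is the following. Given a mixed graph with a root $r$, select some of its arcs and edges, and orient the selected edges, so that every other node has $k$ arc-disjoint paths to $r$. The total cost is to be minimized, and the two orientations of an edge may be priced differently. Khanna, Naor and Shepherd [7] placed such problems in the following framework.

INPUT: A digraph $D=(V,A)$ with arc costs $c$, a family $\mathcal F$ of node sets with requirements $f(S)\in\mathbb Z_+$, and a collection $\mathcal E$ of disjoint *constrained pairs* $\{a,a^-\}$. The two arcs of a pair join the same nodes in opposite directions. Arcs and pairs have bounds $l,u:A\cup\mathcal E\to\mathbb Z_+$.

GOAL: Minimize $\sum_{a\in A}c_ax_a$ over the integer vectors $x$ satisfying

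$$x(\delta^+(S))\ge f(S)\qquad\text{for each } S\in\mathcal F, \tag{1}$$

$$l_e\le x_a+x_{a^-}\le u_e\qquad\text{for each } e=\{a,a^-\}\in\mathcal E, \tag{2}$$

$$l_a\le x_a\le u_a\qquad\text{for each } a\in A. \tag{3}$$

Here $x(\delta^+(S))$ is the total value of $x$ on the arcs leaving $S$. The inequalities (1) are the *cut* constraints, and (2) are the *orientation* constraints.

The quality of the linear relaxation depends on $f$. For positively intersecting supermodular requirements (defined in Section 2), Frank [2] established integrality in the absence of orientation constraints. Khanna, Naor and Shepherd [7, Theorem 2] showed that integrality survives when these constraints are added. For crossing supermodular requirements, by contrast, Singh and Végh [11] exhibited an integrality gap of $\Omega(|V|)$.

### 1.1 Our Problem

We seek an elementary proof of the integrality theorem of [7]. The approximation algorithms of that paper are not our subject. We know of two earlier routes to the theorem.

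The original proof is primal, in the spirit of Jain [6] and of Melkonian and Tardos [8]. It first shows that an extreme point is defined by a laminar family of tight cuts together with tight bounds. It then distributes the arcs over this family to find one integral component, and finishes by induction on a modified instance.

The shorter route is that of Frank, Király and Király [3], and follows the standard scheme for proving total dual integrality [1, 10]. An optimal dual solution is uncrossed until its support is laminar. A tree representation of the support shows that the remaining constraints form a network matrix. The total unimodularity of network matrices and the Hoffman–Kruskal theorem [5] then give an integral dual optimum. Primal integrality follows from the theorem of Edmonds and Giles [1].

### 1.2 Our Results

We prove the theorem, under the hypotheses of [7], from two short lemmas. The first says that every intersection of tight sets of positive requirement has an integer cut value. The second says that if a non-integral vector has integer cut values on a family closed under intersection, then it can be perturbed without changing those values, its integral components, or its integral pair sums.

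The proof selects no laminar family and no independent set of constraints. It uses neither duality nor total unimodularity, and it never modifies the instance. Supermodularity enters in a single line. We do not prove total dual integrality, which is the stronger conclusion of [3].

Several ingredients are familiar. The inequality in Lemma 2 is the usual one for two tight sets. The smallest tight set containing an element is a standard tool in submodular optimization [4]. Pushing flow around a cycle of fractional arcs is the textbook proof of flow integrality, and the induction in Lemma 3 is an instance of Möbius inversion [9]. For a laminar family, our auxiliary digraph, including its extra node for each pair, is essentially the one underlying the network matrix in [3]. Our contribution is to observe that closure under intersection suffices to build and use this digraph, so that all the tight sets of positive requirement can be handled at once.

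## 2 Preliminaries

Digraphs are finite and may have loops and parallel arcs. An arc $(v,w)$ *leaves* $S$ if $v\in S$ and $w\notin S$, and $\delta^+(S)$ is the set of such arcs. For $y\in\mathbb R^A$ we abbreviate

$$d_y(S)=y(\delta^+(S)),\qquad y_e=y_a+y_{a^-}\quad\text{for } e=\{a,a^-\}\in\mathcal E .$$

Thus (2) and (3) together say that $l_g\le x_g\le u_g$ for every $g\in A\cup\mathcal E$. If $y\ge0$, then comparing the contribution of each arc to the two sides gives

$$d_y(X\cap Y)+d_y(X\cup Y)\le d_y(X)+d_y(Y). \tag{4}$$

Two sets $X,Y$ form an *intersecting pair* if they meet and neither contains the other. A family $\mathcal F$ of nonempty subsets of $V$ is *intersecting* if it contains the union and the intersection of each intersecting pair of its members. A function $f:2^V\to\mathbb Z_+$ with $f(\emptyset)=f(V)=0$ is *positively intersecting supermodular* on $\mathcal F$ if

$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y) \tag{5}$$

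for every intersecting pair $X,Y\in\mathcal F$ with $f(X)>0$ and $f(Y)>0$. Sets outside $\mathcal F$ carry no requirement. One may equivalently take $f$ to vanish on them and impose (1) on every $S\subset V$, as the program is written in [7].

We write $[\,\cdot\,]$ for the $0,1$ indicator of a statement.

## 3 Intersecting Supermodularity

Let $P\subseteq\mathbb R^A$ be the polytope defined by (1)–(3). Our goal is the following.

**Theorem 1 (Khanna, Naor and Shepherd)** *Let $f$ be positively intersecting supermodular on an intersecting family $\mathcal F$, let $\mathcal E$ be a collection of disjoint pairs of opposite arcs, and let $l,u:A\cup\mathcal E\to\mathbb Z_+$. Then every extreme point of $P$ is integral.*

Given $x\in P$, call a set $S\in\mathcal F$ *binding* if $d_x(S)=f(S)>0$. An intersection of binding sets need not be binding, but it retains the one property that we need.

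**Lemma 2** *If $x\in P$ and $S$ is an intersection of binding sets, then $d_x(S)$ is an integer.*

**Proof:** This is clear if $S$ is empty or binding. Otherwise write $S=X_1\cap\dots\cap X_k$ with the $X_i$ binding and $k\ge2$ as small as possible. Fix $i\ge2$. By minimality, $X_1\cap X_i$ is not binding. In particular, neither of $X_1,X_i$ contains the other. As both contain $S$, they form an intersecting pair, so their union and intersection lie in $\mathcal F$. Applying (4), (1) and (5) in turn,

$$
\begin{aligned}
d_x(X_1\cap X_i)&\le f(X_1)+f(X_i)-d_x(X_1\cup X_i)\\
&\le f(X_1)+f(X_i)-f(X_1\cup X_i)\\
&\le f(X_1\cap X_i).
\end{aligned}
$$

Hence $X_1\cap X_i$ satisfies (1) with equality. Since it is not binding, $d_x(X_1\cap X_i)=0$. Every arc leaving $S$ leaves $X_1\cap X_i$ for some $i\ge2$, and $x\ge0$. Therefore $d_x(S)=0$. □

The next lemma does not involve the requirement function.

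**Lemma 3** *Let $\mathcal C$ be a family of subsets of $V$ that contains $V$ and is closed under intersection. Let $x\in\mathbb R^A$ be non-integral, with $d_x(S)$ an integer for every $S\in\mathcal C$. Then there is a nonzero $z\in\mathbb R^A$ such that*

*(i) $z_g=0$ for every $g\in A\cup\mathcal E$ for which $x_g$ is an integer, and*

*(ii) $d_z(S)=0$ for every $S\in\mathcal C$.*

**Proof:** Let $\langle v\rangle$ be the smallest member of $\mathcal C$ containing the node $v$, and let $\langle v,w\rangle=\langle w,v\rangle$ be the smallest member containing both $v$ and $w$. An arc leaves a set exactly when the set contains its tail but not both of its ends. So for $S\in\mathcal C$,

$$[\,(v,w)\text{ leaves }S\,]=[\,\langle v\rangle\subseteq S\,]-[\,\langle v,w\rangle\subseteq S\,]. \tag{6}$$

Define a digraph $H$ whose nodes are the members of $\mathcal C$, together with a new node $t_e$ for each $e\in\mathcal E$. It has one arc for each element of $A\cup\mathcal E$:

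- An arc $a=(v,w)$ that lies in no pair runs in $H$ from $\langle v\rangle$ to $\langle v,w\rangle$.
- For a pair $e=\{a,a^-\}$ with $a=(v,w)$, the arc $a$ runs from $\langle v\rangle$ to $t_e$, the arc $a^-$ from $\langle w\rangle$ to $t_e$, and the arc $e$ from $t_e$ to $\langle v,w\rangle$.

View any $y\in\mathbb R^A$ as a flow in $H$ with value $y_g$ on arc $g$, and let $b_y$ denote outflow minus inflow at each node. Then $b_y(t_e)=0$, and each $a=(v,w)\in A$ sends $y_a$ units from $\langle v\rangle$ to $\langle v,w\rangle$, directly or through the node of its pair. Multiplying (6) by $y_a$ and summing over $A$ therefore gives

$$d_y(S)=\sum_{T\in\mathcal C,\ T\subseteq S}b_y(T)\qquad\text{for each }S\in\mathcal C. \tag{7}$$

For $y=x$ the left side is an integer. By induction on $|S|$, so is $b_x(S)$ for every $S\in\mathcal C$. Thus $b_x$ is an integer at every node of $H$. The arcs $g$ with $x_g\notin\mathbb Z$ consequently form a nonempty subgraph with no node of degree one, where a loop counts twice. Ignoring directions, this subgraph contains a cycle, possibly of length one or two.

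Traverse the cycle, and put $z_g=1$ on its forward arcs, $z_g=-1$ on its backward arcs, and $z_g=0$ elsewhere. This is a nonzero circulation in $H$. Conservation at $t_e$ says that $z_e=z_a+z_{a^-}$, so it is the flow associated with a nonzero vector $z\in\mathbb R^A$. Property (i) holds by the choice of the cycle. Property (ii) follows from (7), since $b_z=0$. □

**Proof of Theorem 1:** Let $x\in P$ be non-integral, and let $\mathcal C$ consist of $V$ and all intersections of one or more binding sets. By Lemma 2 and $d_x(V)=0$, Lemma 3 applies and yields a vector $z\ne0$. We check that $x\pm\varepsilon z\in P$ for small $\varepsilon>0$. Only the constraints that $x$ satisfies with equality need attention.

If $x_g$ equals $l_g$ or $u_g$, then it is an integer, and $z_g=0$ by (i). Hence $x\pm\varepsilon z$ satisfy (2) and (3). In particular they are nonnegative, so they satisfy every cut constraint with $f(S)=0$. Any other tight cut constraint belongs to a binding set, and is preserved by (ii). Thus $x$ is the midpoint of two distinct points of $P$, and is not extreme. □

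**Remark.** The argument also gives integrality for directed hypergraphs, a setting treated in [3]. Let a hyperarc be a pair $(v,Z)$ with $v\in Z\subseteq V$, which leaves $S$ when $v\in S$ and $Z\not\subseteq S$. Let $\mathcal E$ consist of disjoint groups of hyperarcs, the members of a group sharing the same $Z$, and let (2) bound the total value of each group. The indicator of leaving $S$ is $[v\in S]-[Z\subseteq S]$, which is submodular in $S$, so (4) and Lemma 2 hold as before. In Lemma 3, replace $\langle v,w\rangle$ by the smallest member of $\mathcal C$ containing $Z$, and route all hyperarcs of a group $e$ through $t_e$. The rest of the proof is unchanged.
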